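# UNKNOWN SAMPLING BIAS WITHOUT ENTRY AGES: AN IDENTIFIABILITY THRESHOLD AND ADAPTIVE RATES WHEN THE FOLLOW-UP LAW IS KNOWN.

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider right-censored lifetimes sampled in a Lexis diagram with an unknown bias. Only the age and the status at exit are observed. The follow-up time is independent, with a known density $x^{k-1}g(x)$ on the age range of interest, where $g$ is smooth and positive. If $k\le4$, a positive $C^2$ hazard rate and an arbitrary nondecreasing bias, positive at positive ages, are both identified. If $k>4$, identification fails even among infinitely smooth parameters. For $1\le k<4$, a bias bounded below, and hazards bounded below in a Hölder ball of known radius and unknown order $s\ge2$, the minimax uniform rate for the hazard and the density is $(\log n/n)^{s/(2s+\min(2k-1,k+1))}$. It is attained adaptively in $s$. For $k=1$, this is the rate for unbiased and uncensored data.

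AMS Classification (2020): 62G07; 62N01; 45D05.
**Keywords.** Adaptive estimation. Biased data. Right-censoring. Identifiability. Lexis diagram. Fractional calculus.

## 1. Introduction

Lifetime samples are often biased, because an individual must survive until recruitment, and censored, because follow-up ends. The bias multiplies the probability density function (p.d.f.) $f$ by a nondecreasing weight $w$. We ask whether $f$ and the hazard rate $\lambda$ can be recovered when $w$ is unknown and the data are only the ages at exit and the censoring indicators.

When $w$ is known, these data suffice (see Vardi (1989), Asgharian *et al.* (2002) and Mandel (2007)). When it is unknown, one records the ages at entry and forms risk sets (see Wang (1991) and Efromovich & Chu (2018)). Brunel, Comte & Guilloux (2006), our starting point, take this second route. They regard the problem as unidentifiable in the usual setting, and turn to the Lexis model of Guilloux (2006), in which birth dates are observed. They obtain adaptive estimators of $f$ and $\lambda$ when $w$ is bounded away from zero.

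Other treatments of an unknown weight use parametric lifetimes (Sun & Woodroofe (1997)), several samples and a parametric weight (Gilbert *et al.* (1999)), or recaptures (Lloyd & Jones (2000)). Hoshino *et al.* (2026) study missing censoring times. We know of no identification result in which $f$ and $w$ are both nonparametric and the entry ages are missing.

We show that censoring can replace the entry ages. In the Lexis model, death is governed by age, whereas censoring is governed by time on study. If the law of the follow-up time is known, the censored ages therefore carry information on the bias. Whether they carry enough depends on how rare short follow-ups are. For a follow-up density of the form $x^{k-1}g(x)$, with $g$ smooth and positive, we prove the following.

- For $k\le4$, any positive $C^2$ hazard and any bias that is positive at positive ages are identified. No smoothness of the bias is required.
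- For $k>4$, there are continua of smooth parameters with the same observable law.
- For $1\le k<4$, one estimator attains the minimax uniform rate for all Hölder orders $s\ge2$. Here the bias and the hazard are bounded below, and a bound on the Hölder norm is given. The exponent has transitions at $k=2$ and $k=4$, and exponential follow-up causes no loss in rate.

Section 2 describes the model and states the identifiability results. Section 3 defines the estimator and gives the rates. Proofs are in Section 4.

## 2. Bias and censoring model

### 2.1. The sampling model.

Following Keiding (1990), Lund (2000) and Guilloux (2006), births form a Poisson process with intensity $\varphi$, and lifetimes are i.i.d. with c.d.f. $F$. An individual is sampled if its life-line meets a set $\mathcal S$. Let $a_{\mathcal S}(\sigma)$ be the age at inclusion for birth date $\sigma$. The bias is

$$w(x)\propto\int \mathbb 1_{\{a_{\mathcal S}(\sigma)\le x\}}\varphi(\sigma)\,d\sigma .$$

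We only use that $w$ is nondecreasing, right-continuous and zero on $(-\infty,0)$. We normalize it by $\int w\,dF=1$. The entry age $A$ and the lifetime $X$ of a sampled individual then have the law

$$\mathbb 1_{\{t\le x\}}\,dw(t)\,dF(x).$$

The follow-up time $C$ is independent of $(A,X)$. It has c.d.f. $H$, and $\bar H=1-H$. We observe $n$ independent copies of

$$Z=X\wedge(A+C),\qquad \delta=\mathbb 1_{\{X\le A+C\}}.$$

Neither $A$ nor the birth date is observed.

The ages of interest are scaled to $[0,1)$. On this interval $F$ has hazard $\lambda$, survival function $S(x)=\exp(-\int_0^x\lambda)$ and p.d.f. $f=\lambda S$. On $[1,\infty)$, $F$ is arbitrary and may have atoms. We assume throughout:

**(H$_k$)** $H(0)=0$, $H(1)<1$, and on $(0,1]$ the law $H$ has density $h(x)=x^{k-1}g(x)$, where $k>0$, $g\in C^\infty[0,1]$ and $g>0$.

The sub-densities of $Z$ on $[0,1)$, for $\delta=0$ and $\delta=1$, are

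$$p_0=Su,\qquad p_1=fK,\qquad\text{where}\quad u=h*dw,\quad K=\bar H*dw=w-h*w. \tag{1}$$

Some information on $H$ is indispensable, since any such pair is also produced by unbiased sampling with a suitable independent censoring law (Tsiatis (1975)). We take $H$ as known, except in Corollary 2.1.

### 2.2. Two examples for $H$.

*Exponential follow-up.* If $h=c\bar H$, then $u=cK$ and $\lambda=cp_1/p_0$, whatever $w$ is. Here $k=1$. The same value of $k$ holds for the uniform law on $[0,T]$, $T>1$, although this formula does not.

*Gamma follow-up.* The Gamma law with shape $k$ and rate $c$ satisfies (H$_k$). For $k=2$, $\lambda$ is the positive root of $p_0\lambda^2+(p_0'+2cp_0)\lambda=c^2p_1$. For larger integer shapes, (1) gives a nonlinear differential equation that is singular at the origin.

### 2.3. Identifiability.

Put $j=\max(0,\lceil k\rceil-2)$, so that $j\le2$ when $k\le4$.

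**Theorem 2.1.** *Assume (H$_k$) with $0<k\le4$. Among all pairs $(F,w)$ such that $\lambda$ is positive and $C^j$ on $[0,1)$ and $w(x)>0$ for $x>0$, the functions $p_0,p_1$ determine $\lambda$ and $w$ on $[0,1)$.*

The theorem covers length bias, step functions, and weights that vanish to infinite order at zero. The bound on $k$ is sharp.

**Theorem 2.2.** *Assume (H$_k$) with $k>4$. Suppose that the restrictions of $1/\lambda$ and $w$ to $[0,1)$ extend to $C^\infty[0,1]$, with $1/\lambda>0$ on $[0,1)$ and $w'>0$ on $[0,1]$. Suppose also that $S(1)=0$ or $\mathbb P(A\ge1)>0$.*

*Then there is a family $(F_\epsilon,w_\epsilon)$, for $|\epsilon|$ small, with the same properties, pairwise distinct hazards, and the same $p_0,p_1$ as $(F,w)$. It satisfies $w_\epsilon(0)=w(0)$, and $(1/\lambda_\epsilon,w_\epsilon)\to(1/\lambda,w)$ with all derivatives, uniformly on $[0,1)$. If $X\le1$ almost surely, the entire law of $(Z,\delta)$ is the same for all $\epsilon$.*

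For instance, under Gamma follow-up, the uniform lifetime law with length bias is identified if and only if the shape is at most 4.

**Remark 2.1.** Here is a heuristic for the value 4. Near zero, the difference between two solutions is governed by $D^{k-2}q+cx^{1-k}q=0$, with $D^{k-2}$ a fractional derivative. A solution can grow out of zero when $\xi^{k-2}=-1$ has a root with positive real part. This happens exactly when $k>4$.

Knowledge of $H$ can be replaced by an unlinked sample on the time-on-study scale.

**Corollary 2.1.** *Let $H$ be unknown, subject to (H$_k$) for some $k\le4$. Let $\lambda$ be positive and $C^2$ on $[0,1)$, and let $w(x)>0$ for $x>0$. Then the two marginal laws of $(Z,\delta)$ and $(Z-A,\delta)$ determine $H$, $\lambda$ and $w$ on $[0,1)$.*

Indeed, $Z-A=(X-A)\wedge C$, where $C$ is independent of $X-A$ and $\mathbb P(X-A>t)>0$ for $t<1$. The reverse Kaplan–Meier formula gives $H$ on $[0,1)$, and Theorem 2.1 applies.

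## 3. Estimation procedure

### 3.1. Assumptions on the model.

For $s\ge2$ and $l=\lceil s\rceil-1$, let $\|\lambda\|_s$ be the maximum of $\|\lambda\|_\infty,\dots,\|\lambda^{(l)}\|_\infty$ and the $(s-l)$-Hölder constant of $\lambda^{(l)}$ on $[0,1]$. This norm is nondecreasing in $s$. Fix $L\ge3$ and put

$$\mathcal P(s,L)=\{(F,w):\ \|\lambda\|_s\le L,\ \lambda\ge1/L,\ w(0)\ge1/L\}.$$

The lower bound on $w$ is the one used by Brunel *et al.* (2006). The normalization gives $w\le e^L$ on $[0,1)$. No smoothness is imposed on $w$.

### 3.2. Definition of the estimators.

For $d\in\{0,1\}$ and an interval $J\subset[0,1)$, let $P_d(J)=\int_Jp_d$. Let $\hat P_d(J)$ be the proportion of observations with $Z\in J$ and $\delta=d$. Call $(F,w)$ *compatible* if

$$\max_d\sup_J\Big|\sqrt{\hat P_d(J)}-\sqrt{P_d(J)}\Big|\le4\sqrt{\log n/n}. \tag{2}$$

For each $s$ in the grid $\{2+i/\log n:\ 0\le i\le(\log n)^2\}$, fix a sequence in $\mathcal P(s,L)$ that is dense for the $\mathbb L^1$ distance between the pairs $(p_0,p_1)$. Select the largest grid value whose sequence contains a compatible element. Let $\hat\lambda$ and $\hat f$ be the hazard and the p.d.f. of the first such element. If there is none, take $\hat\lambda=1$ and $\hat f(x)=e^{-x}$.

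Choosing the most regular candidate under multiscale constraints is an idea found in Nemirovski (2000) and Davies & Kovac (2001). The procedure uses $H$ and $L$, but not $s$ or $w$.

### 3.3. Risk bounds.

Put $\nu=\min(2k-1,k+1)$. Supremum norms are taken on $[0,1)$.

**Theorem 3.1.** *Assume (H$_k$), $s\ge2$ and $L\ge3$. Let $\vartheta$ stand for either $\lambda$ or $f$, and let $\vartheta_n$ range over all estimators based on $(Z_i,\delta_i)_{i\le n}$.*

*1) If $1\le k<4$, there are $c,C>0$, depending on $H,s,L$, such that for $n$ large*

$$c\Big(\frac{\log n}{n}\Big)^{\frac{s}{2s+\nu}}\le\inf_{\vartheta_n}\sup_{\mathcal P(s,L)}\mathbb E\|\vartheta_n-\vartheta\|_\infty\le\sup_{\mathcal P(s,L)}\mathbb E\|\hat\vartheta-\vartheta\|_\infty\le C\Big(\frac{\log n}{n}\Big)^{\frac{s}{2s+\nu}}.$$

*2) If $k=4$ and $s>2$, then $\sup_{\mathcal P(s,L)}\mathbb E\|\hat\vartheta-\vartheta\|_\infty\to0$.*

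*3) If $k>4$, the minimax risk is bounded away from zero, uniformly in $n$.*

For $k=1$, the rate is $(\log n/n)^{s/(2s+1)}$. This is the minimax uniform rate for a density under direct observation (Khas'minskii (1978)).

The upper bound rests on a stability estimate.

**Proposition 3.1.** *Assume (H$_k$) with $1\le k<4$, and let $s\ge2$. Suppose that $(F,w)$ and $(\tilde F,\tilde w)$ belong to $\mathcal P(s,L)$, and that $|\tilde P_d(J)^{1/2}-P_d(J)^{1/2}|\le\eta$ for all $d$ and $J$. Then*

$$\|\tilde\lambda-\lambda\|_\infty\le C\eta^{2s/(2s+\nu)},$$

*where $C$ depends only on $H$, $L$ and an upper bound for $s$.*

**Remark 3.1.** We do not determine the rate at $k=4$, and we give no efficient algorithm for the search in Section 3.2. Assumption (H$_k$) excludes designs with a guaranteed minimum follow-up.

## 4. Proofs

From now on $c$ and $C$ denote positive constants. Functions are extended by zero to $(-\infty,0)$. Let $\phi_\beta(x)=x_+^{\beta-1}/\Gamma(\beta)$, continued as a distribution to all real $\beta$. Thus $\phi_0$ is the Dirac mass and $\phi_\beta*\phi_{\beta'}=\phi_{\beta+\beta'}$. We write $I^\beta y=\phi_\beta*y$, $D^\beta=I^{-\beta}$ and $\alpha=k-2$.

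### 4.1. Comparison of two parameters.

Let $k\le4$. Consider two pairs whose hazards $\lambda,\tilde\lambda$ are positive and $C^j$ on $[0,1]$. Put

$$\rho=S/\tilde S,\qquad v=\rho'=\rho(\tilde\lambda-\lambda).$$

*Step 1: Exponential tilting.* Fix an integer $m>k$. For $N$ large, $e^{Nx}g$ has positive derivatives of orders $0,\dots,m$. We have $I^{m-k}(e^{Nx}h)=x^{m-1}g_1(x)$, where

$$g_1(x)=\frac1{\Gamma(m-k)}\int_0^1(1-t)^{m-k-1}t^{k-1}e^{Nxt}g(xt)\,dt$$

has the same positivity property. Hence $r=c_1(x^{m-1}g_1)^{(m-1)}$ is smooth and increasing, and $c_1e^{Nx}h=I^{k-1}r$. We choose $c_1$ so that $r(0)=1$.

Let $r_0=e^{Nx}\bar H$, and let $Q$ solve the Volterra equation $Q+Q*r_0'=r'-r_0'$ on $(0,1]$. Then $r=r_0+Q*r_0$. The kernel $Q$ is integrable, and it is $C^1$ on $[0,1]$ if $k>2$. Set

$$U=c_1e^{Nx}u,\qquad M=e^{Nx}K,\qquad W=r*(e^{Nt}dw(t)).$$

Then $W$ is nondecreasing, $W\asymp M\asymp w$, and

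$$U=I^{k-1}W,\qquad W=M+Q*M. \tag{3}$$

The same holds with tildes, for the same $Q$.

If $k\ge1$ and $\tilde\lambda$ is Lipschitz, we also take $N$ so large that $M/\tilde\lambda$ is nondecreasing. This is possible because $h/\bar H$ and $\tilde\lambda'/\tilde\lambda$ are bounded.

*Step 2: An equation for $v$.* Since $f/\tilde f=\rho-v/\tilde\lambda$, (1) gives

$$e_0:=\frac{c_1e^{Nx}(\tilde p_0-p_0)}{\tilde S}=\tilde U-\rho U,\qquad e_1:=\frac{e^{Nx}(\tilde p_1-p_1)}{\tilde f}=\tilde M-\rho M+\frac{vM}{\tilde\lambda}.$$

Write $\bar e_1=e_1+Q*e_1$. By (3),

$$\tilde W-\rho W=-\frac{vM}{\tilde\lambda}+\bar e_1+\mathcal E,\qquad \mathcal E(x)=\int_0^xQ(x-t)\Big\{\rho(t)-\rho(x)-\frac{v(t)}{\tilde\lambda(t)}\Big\}M(t)\,dt. \tag{4}$$

For $\beta<1$, with $y$ and $D^\beta y$ integrable, we have

$$D^\beta(\rho y)=\rho D^\beta y+\mathcal C_\beta y,\qquad \mathcal C_\beta y(x)=\int_0^x(\rho(t)-\rho(x))\phi_{-\beta}(x-t)y(t)\,dt. \tag{5}$$

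This is immediate for $\beta\le0$. For $0<\beta<1$, differentiate the identity for $\beta-1$. The two terms containing $vI^{1-\beta}y$ cancel.

Now take $\beta=k-1-j\in(-1,1]$, so that $U^{(j)}=I^\beta W$. Apply the ordinary product rule $j$ times in $\tilde W=D^{k-1}(\rho U+e_0)$. Then use (5), or the product rule once more if $\beta=1$. Comparing with (4), we obtain

$$av+\sum_{0\le i<j}D^{k-2-i}(vU^{(i)})=\mathcal R+\bar e_1-D^{k-1}e_0, \tag{6}$$

where

$$a=M/\tilde\lambda+\mathbb 1_{\{\beta=1\}}IW\asymp w,\qquad \mathcal R=\mathcal E-\mathbb 1_{\{\beta<1\}}\mathcal C_\beta U^{(j)}.$$

*Step 3: The remainder is small.* Let $\theta\ge1$, and let $\omega>0$ be such that $e^{-\theta x}\omega(x)$ is nondecreasing. Put $\|v\|_\omega=\sup|v|/\omega$. We write $\zeta(\theta)$ for any quantity, independent of $\omega$, that tends to zero as $\theta\to\infty$. We claim that

$$|\mathcal R(x)|\le\zeta(\theta)\,w(x)\,\omega(x)\|v\|_\omega. \tag{7}$$

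For $t\le x$,

$$|v(t)|\le e^{-\theta(x-t)}\omega(x)\|v\|_\omega,\qquad|\rho(t)-\rho(x)|\le\min(x-t,1/\theta)\,\omega(x)\|v\|_\omega.$$

This gives (7) for $\mathcal E$, because $Q$ is integrable.

If $\beta<1$, put $\epsilon=(1-\beta)/2$. Then $\min(y,1/\theta)|\phi_{-\beta}(y)|\le C\theta^{-\epsilon}\phi_{1-\beta-\epsilon}(y)$, so

$$|\mathcal C_\beta U^{(j)}|\le C\theta^{-\epsilon}\omega\|v\|_\omega\,I^{1-\epsilon}W.$$

As $I^{1-\epsilon}W\le Cw$, (7) follows. Taking $\omega(t)=e^{\theta t}$ and $\theta=1/x$, we also get

$$\sup_{0<t\le x}|\mathcal R(t)|/w(t)\le\zeta(1/x)\|v\|_\infty. \tag{8}$$

### 4.2. Proof of Theorem 2.1.

Restricting to $[0,T]$, $T<1$, and rescaling, we may use Section 4.1 with $e_0=e_1=0$. It suffices to prove $v=0$. Then $\tilde\lambda=\lambda$ and $\tilde K=K$, and the Volterra equation $K=w-h*w$ gives $\tilde w=w$.

*Case $k\le2$.* Equation (6) reads $av=\mathcal R$. By (7) with $\omega=e^{\theta x}$, we have $\|v\|_\omega\le\zeta(\theta)\|v\|_\omega$. Hence $v=0$.

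*Case $2<k\le3$.* Now $av+D^\alpha(vU)=\mathcal R$, with $0<\alpha\le1$ and $v\in C^1$. We use a maximum principle, as in Luchko (2009).

Since $(vU)'=O(x^\alpha w)$, the continuous function $D^\alpha(vU)=I^{1-\alpha}(vU)'$ is $O(xw)$. By (8), $v(0)=0$.

If $v\ne0$, then $e^{-\theta x}|v|$ has a maximum at some $x_0>0$. Say $v(x_0)>0$, the other sign being symmetric. As $U$ is nondecreasing, $y=vU$ satisfies $y\le y(x_0)$ on $[0,x_0]$. Therefore, for $\alpha<1$,

$$D^\alpha y(x_0)=\phi_{1-\alpha}(x_0)y(x_0)+\int_0^{x_0}(y(x_0)-y(t))|\phi_{-\alpha}(x_0-t)|\,dt\ge0.$$

For $\alpha=1$, likewise $y'(x_0)\ge0$. Taking left limits at $x_0$ in the equation and using (7), we get $v(x_0)\le\zeta(\theta)v(x_0)$. This is impossible for $\theta$ large.

*Case $3<k\le4$.* We use an energy estimate. It is a nonlocal form of the Sonin–Pólya argument (Szegő (1975), Section 7.31). Put $\psi=v'\in C^1$ and

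$$\mathcal J\psi(x)=\int_0^x\int_t^x(z-t)\psi(z)\,dz\ \phi_{-\alpha}(x-t)U(t)\,dt\quad(\alpha<2),\qquad \mathcal J\psi=\psi U\quad(\alpha=2).$$

For $1<\alpha<2$, we have $\phi_{-\alpha}>0$ and $\phi_{-\alpha-1}<0$ on $(0,\infty)$. Thus $\mathcal J$ preserves positivity. Moreover $\mathcal J1=\binom\alpha2I^3W$ is nondecreasing.

For $\alpha<2$, apply (5) with $\beta=\alpha-1$ and $y=U$, and insert

$$\rho(t)-\rho(x)=-v(x)(x-t)+\int_t^x(z-t)\psi(z)\,dz.$$

This gives

$$D^{\alpha-1}(\rho U)=\rho I^2W+(\alpha-1)vI^3W+\int_0^x\int_t^x(z-t)\psi(z)\,dz\ \phi_{1-\alpha}(x-t)U(t)\,dt.$$

On differentiating, the terms in $\psi I^3W$ cancel, and

$$D^\alpha(\rho U)=\rho IW+\alpha vI^2W+\mathcal J\psi.$$

For $\alpha=2$, this is the product rule. Differentiate once more and use (4):

$$(\mathcal J\psi)'+\alpha\psi I^2W+Bv=\mathcal E,\qquad B=M/\tilde\lambda+(\alpha+1)IW. \tag{9}$$

Here $B$ is nondecreasing and $B\asymp w$.

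For $\alpha<2$, differentiating $\mathcal J\psi-\psi\mathcal J1$ under the integral sign yields

$$(\mathcal J\psi)'(x)=\psi(x)(\mathcal J1)'(x)+\int_0^x\int_t^x(z-t)(\psi(x)-\psi(z))\,dz\ |\phi_{-\alpha-1}(x-t)|U(t)\,dt.$$

The same formula holds for $\psi^2$. It shows that $(\mathcal J\psi)'$ and $(\mathcal J(\psi^2))'$ are $O(x^2w)$. Since $2\psi(x)(\psi(x)-\psi(z))\ge\psi(x)^2-\psi(z)^2$, it also gives

$$2\psi(\mathcal J\psi)'\ge(\mathcal J(\psi^2))'. \tag{10}$$

For $\alpha=2$, these facts are immediate. Inequalities of type (10) appear in Córdoba & Córdoba (2003) and Alikhanov (2010).

Let $\bar v(x)=\sup_{[0,x]}|v|$. As $Q\in C^1$, the function $\mathcal E$ is Lipschitz, with $\mathcal E(0)=0$ and $|\mathcal E'|\le Cw\bar v$. Thus $\mathcal E=O(xw)$, and (9) forces $v(0)=0$. Multiply (9) by $2\psi/B$, use (10), and integrate:

$$v(x)^2\le\int_0^x\frac{2\mathcal Ev'-(\mathcal J(\psi^2))'}{B}.$$

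The integrand is bounded. Since $1/B$ is nonincreasing, there is a positive measure $\pi$ on $(0,x]$ with $1/B(t)=\pi([t,x])$ for almost every $t<x$. By Fubini's theorem,

$$\int_0^x\frac{(\mathcal J(\psi^2))'}B=\int\mathcal J(\psi^2)\,d\pi\ge0,$$

and

$$\int_0^x\frac{\mathcal Ev'}B=\int\!\!\int_0^z\mathcal E'(t)(v(z)-v(t))\,dt\,\pi(dz)\le2\bar v(x)\int_0^x\frac{|\mathcal E'|}B.$$

Hence $\bar v(x)^2\le C\bar v(x)\int_0^x\bar v$. Gronwall's lemma gives $v=0$. ∎

### 4.3. Proof of Theorem 2.2.

Here $\alpha>2$. Write $m=1/\lambda$.

*Step 1: Reduction to one equation.* We look for $\tilde w=w+V$, with $V$ vanishing to infinite order at zero. Set

$$z=(h'*V)/u,\qquad \rho=1+z,\qquad \tilde S=S/\rho.$$

Then $\tilde u=\rho u$, so $\tilde p_0=p_0$. Also $\tilde f=f(\rho+m\rho')/\rho^2$ and $\tilde K=K+V-h*V$. Thus $\tilde p_1=p_1$ is equivalent to

$$PV=\frac{K(mz')^2}{1+z+mz'},\qquad\text{where}\quad PV=V-h*V-Kz+mKz'. \tag{11}$$

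The operator $P$ is linear. Explicitly,

$$PV=V+\frac{mK}u\,h''*V-\frac Ku\Big(1+\frac{mu'}u\Big)h'*V-h*V.$$

Whether $w(0)>0$ or $w(0)=0$, we have $|u'|\le Cu/x$ and

$$\Gamma(k)g(0)\,mK/u\sim c_0x^{-\alpha-1}\quad(x\to0),$$

for some $c_0>0$. Moreover $h''(y)=\Gamma(k)g(0)\phi_\alpha(y)(1+O(y))$. Put

$$\kappa(x)=(c_0x^{-\alpha-1})^{1/\alpha},\qquad Y(x)=\alpha x\kappa(x).$$

Then $Y'=-\kappa$ and $Y(0+)=\infty$. As $x\to0$,

$$|PV-V-\kappa^\alpha I^\alpha V|\le o(1)\sum_{\beta\in\{\alpha,\alpha+1,k\}}\kappa^\beta I^\beta|V|, \tag{12}$$

where $o(1)$ does not depend on $V$. We have used that $x\kappa(x)\to\infty$.

*Step 2: $P$ is onto and has a kernel.* The equation $1+\xi^{-\alpha}=0$ has finitely many roots with positive real part. Since $\alpha>2$, $\xi_0=e^{i\pi/\alpha}$ is one of them. Choose $\gamma>0$ smaller than all these real parts. Let $\mathcal B_T$ be the Banach space of continuous $V$ on $(0,T]$ with $\|V\|=\sup e^{\gamma Y}|V|<\infty$.

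Write $V=e^{-\gamma Y}\Xi(Y)$ and $y=Y(x)$. The substitution $\sigma=Y(t)-y$ gives

$$e^{\gamma y}\kappa(x)^\beta I^\beta V(x)=\int_0^\infty\phi_\beta(\tau_y(\sigma))\tau_y'(\sigma)e^{-\gamma\sigma}\,\Xi(y+\sigma)\,d\sigma,$$

where

$$\tau_y(\sigma)=\frac y\alpha\big\{1-(1+\sigma/y)^{-\alpha}\big\}.$$

We have $\tau_y(\sigma)\le\sigma$ and $0<\tau_y'\le1$, with limits $\sigma$ and $1$ as $y\to\infty$. For $\beta\ge1$, the kernel is therefore dominated by $\phi_\beta(\sigma)e^{-\gamma\sigma}$, and converges to it in $\mathbb L^1(d\sigma)$.

Identify $\mathcal B_T$ with $C_b[0,\infty)$ by translating $y$. By (12), as $T\to0$, $P$ converges in operator norm to

$$P_0\Xi(y)=\Xi(y)+\int_0^\infty\phi_\alpha(\sigma)e^{-\gamma\sigma}\Xi(y+\sigma)\,d\sigma.$$

The symbol $1+(\gamma+it)^{-\alpha}$ does not vanish for real $t$. By Wiener's lemma, $P_0$ is invertible on $C_b(\mathbb R)$. As $P_0\Xi(y)$ only involves values to the right of $y$, extension by a constant followed by restriction gives a bounded right inverse $G_0$ on $C_b[0,\infty)$. Furthermore $\Xi_0(y)=\mathrm{Re}\,e^{-(\xi_0-\gamma)y}$ has norm one, and $P_0\Xi_0=0$.

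For small $T$, $G=G_0(PG_0)^{-1}$ is a right inverse of $P$ whose norm stays bounded. The function $\Xi_0-GP\Xi_0$ lies in the kernel of $P$. It is nonzero, because $\|P\Xi_0\|\to0$.

On $[T,1]$, the equation $PV=y$ is a linear Volterra equation of the second kind with continuous kernel. Solutions therefore extend uniquely and boundedly. We obtain a bounded right inverse $G$ on $\mathcal B_1$, and a nonzero $V_0\in\mathcal B_1$ with $PV_0=0$.

*Step 3: The nonlinear equation.* Since $1/u$ grows at most polynomially at zero, $|z|+|z'|\le Ce^{-\gamma Y/2}\|V\|$. Let $\mathcal N(V)$ be the right side of (11). On a small ball of radius $R$ in $\mathcal B_1$, it has norm $O(R^2)$ and Lipschitz constant $O(R)$. By the contraction principle,

$$V=\epsilon V_0+G\mathcal N(V)$$

has a solution $V_\epsilon$ of norm $O(|\epsilon|)$. This function solves (11). The $V_\epsilon$ are distinct, since $V_\epsilon-GPV_\epsilon=\epsilon V_0$.

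Equation (11) expresses $V$ through $h*V$, $h'*V$ and $h''*V$. Each of these has one more derivative than $V$, because $h\in C^3[0,1]$ and $h,h',h''$ vanish at zero. The coefficients are smooth on $(0,1]$, and their derivatives grow at most polynomially at zero. By induction,

$$|V_\epsilon^{(i)}(x)|\le C_{i,q}|\epsilon|x^q\quad\text{for all }i,q.$$

The same bounds hold for $z$. So, for small $\epsilon$, $w+V_\epsilon$ is increasing, and $1/\tilde\lambda=m\rho/(\rho+m\rho')$ is smooth and positive on $[0,1)$. The stated convergence follows. If two values of $\epsilon$ gave the same hazard, they would give the same $\tilde K$, hence the same $V$.

It remains to normalize. If $S(1)=0$, the total mass is $\int(p_0+p_1)=1$ automatically. Otherwise, $\int_{[0,1)}\tilde S\,d\tilde w<1$ for small $\epsilon$. On $[1,\infty)$ we then take $d\tilde F=dF/\rho(1)$, and $d\tilde w$ equal to the multiple of $dw$ that gives total mass one.

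If $X\le1$, all the mass of $(Z,\delta)$ not described by $p_0,p_1$ sits at $(1,1)$. The laws then coincide. ∎

### 4.4. Proof of Proposition 3.1.

We use Section 4.1. Uniformly over the class, $a$ is nondecreasing, $c\le a\le C$, and $\|v\|_s\le C$. Also

$$U\asymp x^{k-1},\qquad U^{(i)}\le Cx^{k-1-i}\quad(i\le j).$$

Put $\Delta=\|v\|_\infty$ and $b=\eta^{2/(2s+\nu)}$. We must show that $\Delta\le Cb^s$. We may assume that $b$ is small and $\Delta>b^s$.

*Step 1: Smoothing.* Taylor's formula and Markov's inequality for polynomials give

$$\|v'\|_\infty\le C(\Delta/b+b^{s-1})\le C\Delta/b.$$

Let $\ell=\varepsilon b$, with $\varepsilon\in(0,1)$ chosen later. Then $v$ oscillates by at most $C\varepsilon\Delta$ on intervals of length $\ell$.

Let $\chi$ be a smooth p.d.f. supported in $(0,1/2)$. Put $\chi_\ell=\ell^{-1}\chi(\cdot/\ell)$ and $y^\circ=\chi_\ell*\chi_\ell*y$. For $\beta\ge0$, $D^\beta\chi$ is integrable, so

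$$|(D^\beta y)^\circ(x)|\le C\ell^{-\beta}\sup_{t\le x}|\chi_\ell*y(t)|. \tag{13}$$

By assumption, $|\tilde P_d(J)-P_d(J)|\le\eta(\tilde P_d(J)^{1/2}+P_d(J)^{1/2})$. We have $p_1,\tilde p_1\le C$ and $p_0,\tilde p_0\le Cx^{k-1}$. The factors multiplying $\tilde p_d-p_d$ in $e_d$ are Lipschitz. Integration by parts therefore gives, for $t\le x$,

$$|\chi_\ell*\bar e_1(t)|\le C\eta\ell^{-1/2},\qquad|\chi_\ell*e_0(t)|\le C\eta\ell^{-1/2}x^{(k-1)/2}. \tag{14}$$

Take $\omega(x)=\exp\{\theta(x+a(x))\}$. The term $a(x)$ will absorb the jumps of the bias. We shall prove that, for $b\le b_0(\varepsilon)$ and all $x\in[0,1)$,

$$|v(x)|\le C\varepsilon\Delta+C_\varepsilon b^s+\zeta(\theta)\omega(x)\|v\|_\omega, \tag{15}$$

where $C$ and $\zeta$ do not depend on $\varepsilon$, and $C$ does not depend on $\theta$.

This suffices. Fix $\theta$ with $\zeta(\theta)\le1/2$. As $1\le\omega\le e^{C\theta}$, (15) gives

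$$\Delta\le2e^{C\theta}(C\varepsilon\Delta+C_\varepsilon b^s).$$

We then choose $\varepsilon$ small.

Note that $\eta\ell^{-\nu/2}=\varepsilon^{-\nu/2}b^s$. Set $x_*=1$ if $k\le2$, and $x_*^{k-1}=\varepsilon\ell^{k-2}$ if $k>2$. For small $b$, we have $\ell/x_*\le\varepsilon$.

*Step 2: The range $x\le x_*$.* For $\ell\le x\le x_*$, smooth (6) and evaluate at $x$. The terms are as follows.

- $(av)^\circ(x)=a^\circ(x)v(x)+O(\varepsilon\Delta)$, with $a^\circ(x)\ge c$.
- The sum is empty if $k\le2$. Otherwise, by (13), it is at most $C\ell^{2-k}x^{k-1}\Delta\le C\varepsilon\Delta$.
- By (13) and (14), the terms in $\bar e_1$ and $e_0$ are at most $C\eta(\ell^{-1/2}+\ell^{1/2-k}x_*^{(k-1)/2})\le C\eta\ell^{-\nu/2}$.

Hence

$$|v(x)|\le C\varepsilon\Delta+C_\varepsilon b^s+C\sup_{t\le x}|\mathcal R(t)|,$$

and (7) gives (15). For $x<\ell$, apply this bound at $\ell$. By (8), $\sup_{t\le\ell}|\mathcal R(t)|\le\varepsilon\Delta$ for small $b$. The oscillation bound then gives (15) at $x$.

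*Step 3: The range $x>x_*$.* Here $0<\alpha<2$. Fix $x$, and put $\mu=a(x)/U(x)$ and $\kappa=\mu^{1/\alpha}\asymp x^{-1-1/\alpha}$. With $E_{\alpha,\beta}$ the Mittag-Leffler function, let

$$G(y)=y^{\alpha-1}E_{\alpha,\alpha}(-\mu y^\alpha).$$

Its Laplace transform is $1/(\xi^\alpha+\mu)$. Thus $D^\alpha G=\phi_0-\mu G$ and $D^{\alpha-1}G(y)=E_{\alpha,1}(-\mu y^\alpha)$.

For $0<\alpha<2$ and $z\ge0$, the expansion in Podlubny (1999, Theorem 1.4) gives

$$|E_{\alpha,\alpha}(-z)|\le C(1+z)^{-2},\qquad|E_{\alpha,1}(-z)|\le C(1+z)^{-1}.$$

So there is an integrable function $\mathcal K$ on $(0,\infty)$ such that $\mu|G(y)|\le\kappa\mathcal K(\kappa y)$ and, if $\alpha>1$, $|D^{\alpha-1}G(y)|\le\mathcal K(\kappa y)$.

Convolving (6) with $\mu G$, we obtain

$$\mu Uv=\mu G*\{(\mu U-a)v+\mathcal R+\bar e_1\}-\mu(\phi_0-\mu G)*De_0-\mathbb 1_{\{k>3\}}\,\mu(D^{\alpha-1}G)*(vU').$$

Smooth this identity and evaluate at $x$. For $0\le t\le x$,

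$$0\le1-U(t)/U(x)\le C(x-t)/x.$$

The left side is therefore $a(x)v(x)+O(\varepsilon\Delta)$. The terms in $\mathcal R$ and $\bar e_1$ are bounded as in Step 2, since $\|\mu G\|_1\le C$. The term in $e_0$ is at most

$$C\mu\eta\ell^{-3/2}x^{(k-1)/2}\le C\eta\ell^{-3/2}x_*^{-(k-1)/2}=C\varepsilon^{-1/2}\eta\ell^{-(k+1)/2}\le C_\varepsilon b^s.$$

Two terms remain. Let $t'\in[x-\ell,x]$ and $t=t'-y\in[0,t']$. Then

$$|\mu U(t)-a(t)|\le C\varepsilon+Cy/x+a(x)-a(t),\qquad\mu U'(t)\le C/x,$$

$$|v(t)|\le\omega(x)\|v\|_\omega\,e^{-\theta y}e^{-\theta(a(x)-a(t))}.$$

Use $ze^{-\theta z}\le1/\theta$ for the increment of $a$, and substitute $z=\kappa y$ in the convolutions. The two terms are at most

$$C\varepsilon\Delta+C\omega(x)\|v\|_\omega\Big\{\frac1\theta+\int_0^\infty\mathcal K(z)\min\big(1,(1+z)x^{1/\alpha}\big)e^{-c\theta zx^{1+1/\alpha}}dz\Big\}.$$

For each $z>0$, the factor multiplying $\mathcal K(z)$ is at most one. As $\theta\to\infty$, it tends to zero uniformly in $x\in(0,1]$. By dominated convergence, the braces are bounded by some $\zeta(\theta)$. This proves (15). ∎

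### 4.5. Proof of Theorem 3.1.

*Step 1: Upper bounds.* By Chernoff's bound, for a fixed interval $J$,

$$\mathbb P\big(|\hat P_d(J)^{1/2}-P_d(J)^{1/2}|>t\big)\le2e^{-nt^2}.$$

Cut $[0,1)$ into $n$ intervals of equal $P_d$-mass. Apply the bound with $t=2\sqrt{\log n/n}$ to all unions of consecutive intervals. Any interval lies between two such unions, the inner one possibly empty, whose masses differ by at most $2/n$. So, for $n\ge8$ and with probability at least $1-4n^{-2}$, the true parameter satisfies (2) with 3 in place of 4.

Let $s'$ be the largest grid value not exceeding $s$. For $n$ large, $s-s'\le1/\log n$. On the event above, the dense sequence in $\mathcal P(s',L)$ contains a compatible element. The selected element therefore belongs to $\mathcal P(s',L)$, as does the true parameter. They satisfy the hypothesis of Proposition 3.1 with $\eta=7\sqrt{\log n/n}$.

Replacing $s'$ by $s$ changes the resulting bound by a constant factor. The loss is bounded on the complementary event, and $\|\hat f-f\|_\infty\le(1+L)\|\hat\lambda-\lambda\|_\infty$. This proves the upper bound in 1).

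For 2), fix $s''\in(2,s)$. For $n$ large, both parameters lie in $\mathcal P(s'',L)$ on the same event. Suppose that two sequences in this class have $\eta\to0$ while their hazards stay apart. By the theorems of Arzelà–Ascoli and Helly, along a subsequence the hazards converge in $C^2$ and the weights in $\mathbb L^1[0,1)$. Since $K=w-h*w$ and $u=h'*w$, the two limits have the same $p_0,p_1$. This contradicts Section 4.2, which does not use the normalization of $w$.

*Step 2: A reference parameter.* Take $\lambda=1$ and $w(x)=(1+x)/2$ on $[0,1)$. Put the remaining mass of $F$ at 1, and give $dw$ the atom at 1 required by the normalization. Then $\mathbb P(A=1)=e^{-1}/2$. The law of $(Z,\delta)$ consists of $p_0$, $p_1$ and an atom at $(1,1)$ of mass at least $e^{-1}/2$.

If $k>4$, Theorem 2.2 gives another element of $\mathcal P(s,L)$ with the same law. This proves 3).

*Step 3: The alternatives for $1\le k<4$.* Let $b=(\log n/n)^{1/(2s+\nu)}$. Put $x_0=1/4$ if $k\le2$, and $x_0=\frac14b^{(k-2)/(k-1)}$ otherwise. For $n$ large, $[x_0,2x_0]$ contains at least $b^{-1/4}$ disjoint intervals $J_i=[x_i,x_i+b)$.

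Let $\chi\ne0$ be the fifth derivative of a smooth function supported in $(0,1)$. For a small constant $\epsilon$, define on $[0,1)$

$$V_i=\epsilon b^s\chi\Big(\frac{\cdot-x_i}b\Big),\qquad w_i=w+V_i,\qquad K_i=K+V_i-h*V_i,\qquad f_i=fK/K_i.$$

Let $S_i=1-\int_0^\cdot f_i$, and complete the parameter by atoms at 1 as in Step 2. The weight $w_i$ is increasing, and $p_1$ is unchanged.

The function $h*V_i$ vanishes before $x_i$. Bound it directly up to $x_i+2b$, and integrate by parts beyond that point. For every $q\ge0$ and $x\ge x_i$, this gives

$$|(h*V_i)^{(q)}(x)|\le C_q\epsilon b^{s+k-q}\big(1+(x-x_i)/b\big)^{-2}. \tag{16}$$

On $[x_0,1)$, we have $|K^{(q)}|\le C_qb^{-q}$. Hence the $q$-th derivatives of $f_i-f$ and $\lambda_i-1$ are $O(\epsilon b^{s-q})$. By interpolation, $\|\lambda_i-1\|_s\le C\epsilon$, so the alternatives belong to $\mathcal P(s,L)$. Moreover

$$f_i-f=-(f/K)V_i+O(|h*V_i|+V_i^2),\qquad\lambda_i-1=-V_i/K+O(b^{s+1}). \tag{17}$$

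The densities are thus separated by $c\epsilon b^s$ in supremum norm, from each other and from the reference. So are the hazards.

*Step 4: Their divergence.* Put $k'=\min(k,2)$. The function $f/K$ has Hölder smoothness $k'$, and $\chi$ is orthogonal to affine functions. By (16), (17) and $s\ge2$, the difference $S_i-S$ is zero before $J_i$, $O(\epsilon b^{s+1})$ on $J_i$, and $O(\epsilon b^{s+1+k'})$ after $J_i$.

Now $p_{0,i}-p_0=S_i\,(h*V_i)'+(S_i-S)u$, and $p_0\asymp u\asymp x^{k-1}$. Therefore

$$\int_0^1\frac{(p_{0,i}-p_0)^2}{p_0}\le C\epsilon^2\big\{x_0^{1-k}b^{2s+2k-1}+x_0^{k-1}b^{2s+3}+b^{2s+2+2k'}\big\}\le C\epsilon^2b^{2s+\nu}.$$

By the Cauchy–Schwarz inequality, the atom at $(1,1)$ contributes at most the same order to the $\chi^2$ divergence. The Kullback divergence of each alternative from the reference, for $n$ observations, is thus at most $C\epsilon^2\log n$.

For small $\epsilon$, this is less than one tenth of the logarithm of the number of alternatives. Theorem 2.5 of Tsybakov (2009) then bounds the minimax risk below by a multiple of the separation $b^s$. ∎
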